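# Strategy-Proof Participatory Budgeting and the Worst-Off Voter's Disutility

Claude

*Autonomous unpublished manuscript*

## Abstract

In participatory budgeting (PB), a voter's disutility is the part of the budget $b$ that is not spent on projects she approves. We ask how well a strategy-proof algorithm can approximate the smallest possible maximum disutility among $n\ge2$ voters. We treat (1) deterministic and (2) randomized algorithms.

For deterministic algorithms and all sufficiently large budgets, the best ratio is exactly $n$. The lower bound holds with unit costs, even if money may be left unspent. If costs are unit and votes contain at most $b+s$ projects, the best ratio for large budgets is exactly $\min\{n,s+2\}$.

For randomized algorithms that are strategy-proof in expectation, with unit costs and $b\ge n$, we prove a lower bound of $\Omega(n/\log n)$. If they must also be exhaustive, the best ratio lies between $(n+2)/4$ and $(1/2+o(1))n$. With arbitrary integer costs, the best ratio of exhaustive strategy-proof algorithms is $\Theta(b)$, already for two voters.

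## 1 Introduction

In participatory budgeting, a community votes on which projects to fund from a common budget. Sreedurga, Bhardwaj and Narahari [2022] study the egalitarian rule MPB, which maximizes the smallest amount that any voter sees spent on her approved projects. Equivalently, MPB minimizes the largest *disutility*, meaning the amount not spent on a voter's approved projects. Disutility is the more informative measure when voters agree on most projects. Many outcomes then give everyone nearly optimal utility, while differing greatly in who bears the contested projects.

For example, suppose that ten villages can afford all but nine of many equally expensive projects. Nine villages each object to one nearby project, and the tenth objects to ten other projects. Dropping nine of those ten leaves every village with one unwanted project. Approval voting may instead drop the other nine, leaving the tenth village with ten. The balanced outcome is fairer, but it rewards a village for lengthening its list of objections. How much of this balance is compatible with truthful voting?

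**Contributions and Outline.** Sreedurga et al. [2022] show that exhaustive strategy-proof algorithms cannot guarantee more than $2/3$ of the optimal minimum utility. Separately, and without incentive constraints, they approximate the maximum disutility within a factor below $2$ on a class of instances with short votes. We ask what strategy-proofness costs for the second objective.

The closest earlier result concerns minimax approval voting with $b$ winners. Caragiannis et al. [2010] place the best deterministic strategy-proof ratio there between $2-\frac{2}{b+1}$ and $3-\frac{2}{b+1}$. Their objective is Hamming distance, which also charges a voter for approving more than $b$ projects. Strong group strategy-proofness rules out any finite ratio for that objective [Caragiannis et al., 2024]. Elkind et al. [2025] show that exact minimization of the maximum disutility is manipulable in temporal voting over public chores. For our objective, we know of no earlier lower bound under ordinary strategy-proofness that grows with the number of voters.

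The table gives our bounds on the best strategy-proof ratio.

| Algorithms | Costs | Lower bound | Valid for | Upper bound |
|---|---|---|---|---|
| Deterministic | unit or arbitrary | $n$ | $b\ge b_0(n)$ | $n$ |
| Deterministic, votes of size at most $b+s$ | unit | $\min\{n,s+2\}$ | $b\ge b_0(n)$ | $\min\{n,s+2\}$ |
| Deterministic, exhaustive | unit | $n$ | $b>n(n-1)$ | $n$ |
| Randomized, exhaustive | unit | $(n+2)/4$ | $b\ge n$ | $(1/2+o(1))n$ |
| Randomized | unit or arbitrary | $n/(32\log_2 n)$ | $b\ge n$ | $n$ |
| Exhaustive, of either kind | arbitrary | $b/3$ | $b\ge4$ | $b$ |

The first row is our main result. It resembles the ratio $n$ for truthful scheduling, conjectured by Nisan and Ronen [2001] and proved by Christodoulou et al. [2023]. That setting has payments and real-valued costs, and it admits a constant ratio when processing times take only two values [Lavi and Swamy, 2009]. Here the ratio $n$ arises with approval votes. The second row quantifies the value of restricting votes: each additional permitted approval raises the ratio by one, until it reaches $n$.

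Our lower bounds use the familiar free-riding manipulation of withholding approvals (see Peters [2018]). The main difficulty is that an algorithm can deter it by leaving money unspent, as in money burning [Hartline and Roughgarden, 2008]. We show that these penalties must accumulate across voters. The use of Ramsey's theorem to make an algorithm ignore the names of objects goes back at least to Yao [1981].

Section 3 treats deterministic algorithms, and Section 4 treats randomized ones.

## 2 Notations

An instance has voters $N=\{1,\dots,n\}$ with $n\ge2$, a set $P$ of $m$ projects with positive integer costs $c(p)$, and an integer budget $b$. Voter $i$ approves $A_i\subseteq P$ and *objects to* $D_i=P\setminus A_i$. A set $S$ is *feasible* if $c(S)\le b$. It is *exhaustive* if it is feasible and no further project fits. With unit costs we assume $m\ge b$, since otherwise funding everything is optimal.

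The disutility of voter $i$ and the optimal value are
$$d_i(S)=b-c(S\cap A_i),\qquad d^*=\min_{S\text{ feasible}}\ \max_{i\in N}d_i(S).$$
We write $S^*$ for an optimal set, which we may take to be exhaustive.

**Definition 1 (Strategy-proofness and ratio).** An algorithm maps each instance to a feasible set, possibly at random. It is *strategy-proof* if no voter can lower her true expected disutility by changing her vote. It is *exhaustive* if its output always is. It has *ratio* $\rho$ if $\mathbb E[\max_i d_i(S)]\le\rho\,d^*$ on every instance.

If $U^*=b-d^*$ is the optimal MPB value, ratio $\rho$ means that the expected minimum utility is at least $U^*-(\rho-1)(b-U^*)$. This is the form of the additive guarantee in Lemma 1 of Sreedurga et al. [2022].

**Definition 2 (Slack).** Votes have *slack* $s$, for an integer $s\ge0$, if every true or reported vote satisfies $c(A_i)\le b+s$. Votes with slack $0$ are *knapsack votes*.

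Votes are unrestricted unless a slack is specified. No lower bound below relies on a limit on running time.

## 3 Minimax Disutility: Deterministic Algorithms

We first analyze three simple algorithms, and then prove a matching lower bound.

### 3.1 Three Strategy-Proof Algorithms

The algorithm *Consensus* funds a feasible subset of $\bigcap_i A_i$ of maximum cost, breaking ties in a fixed way.

**Proposition 1.** *For arbitrary costs, Consensus is strategy-proof and has ratio $n$.*

*Proof.* Let $S$ be the truthful outcome and $S'$ the outcome after voter $i$ misreports. The set $S'\cap A_i$ is a feasible subset of the true intersection. Hence $c(S'\cap A_i)\le c(S)=c(S\cap A_i)$, and she gains nothing.

Every voter has disutility $b-c(S)$, and
$$b-c(S)\le b-c\Big(S^*\cap\bigcap_iA_i\Big)\le b-c(S^*)+\sum_i c(S^*\setminus A_i)\le\sum_i d_i(S^*)\le nd^*.\qquad\square$$

For unit costs, a *priority algorithm* gives each project a key from a totally ordered set and funds the $b$ projects with the smallest keys. The key depends only on the project and its set of objectors, and it does not decrease when that set grows. Distinct projects have distinct keys. *Approval voting* uses the lexicographic key (number of objectors, index of the project). Its strategy-proofness is well known.

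**Proposition 2.** *For unit costs, every priority algorithm is exhaustive and strategy-proof. Approval voting minimizes $\sum_i d_i(S)$ and has ratio $n$.*

*Proof.* Let $\kappa,S$ be the truthful keys and outcome, and let $\kappa',S'$ be those after voter $i$ misreports. Keys in $A_i$ can only rise, and keys in $D_i$ can only fall. If there were both $p\in A_i\cap(S'\setminus S)$ and $q\in D_i\cap(S\setminus S')$, we would have
$$\kappa(q)<\kappa(p)\le\kappa'(p)<\kappa'(q)\le\kappa(q).$$
Thus $S'\cap A_i\subseteq S$ or $S\cap D_i\subseteq S'$. As $|S|=|S'|=b$, either inclusion gives $d_i(S')\ge d_i(S)$.

A funded project contributes its number of objectors to $\sum_i d_i(S)$, and an unspent unit contributes $n$. So approval voting minimizes the sum, and its output satisfies $\max_i d_i(S)\le\sum_i d_i(S^*)\le nd^*$. $\square$

*Serial dictatorship* starts with all exhaustive sets. Voters $1,\dots,n$ in turn retain only the sets that minimize their disutility, and a fixed order breaks the final tie.

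**Proposition 3.** *Serial dictatorship is exhaustive and strategy-proof. It has*

*(a) ratio $b$ for arbitrary costs;*

*(b) ratio $s+2$ for unit costs and slack $s$;*

*(c) ratio $2$ for arbitrary costs and knapsack votes.*

*Proof.* A voter cannot affect the family that reaches her, and voting truthfully gives her a best member of it. This proves strategy-proofness. If $d^*=0$, then $S^*$ survives every round and all voters get disutility $0$. Otherwise $d^*\ge1$, which proves (a). Let $S$ be the output.

(b) If $|A_1|\ge b$, then $S\subseteq A_1$, so
$$|S\setminus S^*|\le|A_1\setminus S^*|=|A_1|-b+d_1(S^*)\le s+d^*.$$
If $|A_1|<b$, then $A_1\subseteq S$, so $|S\setminus S^*|=|S^*\setminus S|\le|S^*\setminus A_1|\le d^*$. In both cases,
$$d_i(S)\le d_i(S^*)+|S\setminus S^*|\le s+2d^*\le(s+2)d^*.$$

(c) Here $A_1\subseteq S$. Hence $d_i(S)\le b-c(S^*\cap A_1\cap A_i)\le d_1(S^*)+d_i(S^*)\le 2d^*$. $\square$

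### 3.2 A Matching Lower Bound

The hard instances are those in which no two voters object to the same project. Fix $1\le k\le n-1$, unit costs, $b\ge n$, and $m=b+k$.

**Definition 3 (Private profiles).** A vector $a$ of $n$ positive integers is *admissible* if its excess $t(a)=\sum_i(a_i-1)$ is at most $k$. For admissible $a$, a *private profile of type $a$* has pairwise disjoint objection sets with $|D_i|=a_i$.

For a feasible set $S$, let $w=b-|S|$ be the unspent budget, and call $\ell_i=|S\cap D_i|$ the *load* of voter $i$. Then $d_i(S)=w+\ell_i$.

**Lemma 1.** *A private profile of type $a$ has votes of slack $k-1$ and has $d^*=1$. Every feasible set satisfies*
$$w+\sum_i\ell_i\ \ge\ n-k+t(a)\ \ge\ t(a)+1.\tag{1}$$

*Proof.* Each vote has at most $m-1=b+k-1$ projects. Exactly $m-n-t(a)$ projects have no objector. Therefore $|S|\le m-n-t(a)+\sum_i\ell_i$, which gives (1) and hence $d^*\ge1$.

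Conversely, discard all but one project from each $D_i$. At least $m-k=b$ projects remain, and any $b$ of them give every voter disutility at most $1$. $\square$

We use Ramsey's theorem [Ramsey, 1930] in the following form. For all positive integers $j,q,h$, every $q$-colouring of the $j$-element subsets of a sufficiently large finite set admits an $h$-element subset whose $j$-element subsets all have one colour.

**Theorem 1.** *For every $n$ there is $b_0(n)$ with the following property. Let $b\ge b_0(n)$ and $1\le k\le n-1$. Every deterministic algorithm that is strategy-proof on private profiles gives some voter disutility at least $k+1$ on some private profile.*

*Proof.* Suppose that all disutilities on all private profiles are at most $k$.

**Part 1: Removing the names of projects.** Order the projects. For an admissible vector $a$, colour each set $T$ of $n+t(a)$ projects as follows. Let $D_1$ be its first $a_1$ elements, $D_2$ its next $a_2$ elements, and so on. Run the algorithm on this profile, and give $T$ the colour
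$$(w,\ell_1,\dots,\ell_n)\in\{0,\dots,k\}^{n+1}.$$

The number of colours, the size of $T$ and the number of admissible vectors are all bounded in terms of $n$. Apply Ramsey's theorem once for each admissible vector, each time inside the set obtained before. If $b$ is large enough in terms of $n$, we obtain $n(k+1)$ projects on which each of these colourings is constant. Split them into consecutive blocks $X_1,\dots,X_n$ of size $k+1$.

From now on, consider only private profiles with $D_i\subseteq X_i$ for all $i$. On these profiles, the unspent budget and the loads depend only on the type. Denote them by $w(a)$ and $\ell_i(a)$, and put $d_i(a)=w(a)+\ell_i(a)$.

**Part 2: The effect of one more objection.** Let $t(a)<k$, and obtain $a'$ from $a$ by raising $a_v$ by one. We claim that
$$d_v(a')\ \ge\ \begin{cases}d_v(a)+1&\text{if }\ell_v(a')>0,\\ d_v(a)&\text{if }\ell_v(a')=0.\end{cases}\tag{2}$$

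Take a profile of type $a'$ and choose $p\in D_v$, with $p$ funded if $\ell_v(a')>0$. Suppose that the true objection set of $v$ is $D_v\setminus\{p\}$. By Part 1, voting truthfully gives her disutility $d_v(a)$, whichever $p$ was chosen. Reporting $D_v$ gives her $d_v(a')-1$ if $p$ is funded, and $d_v(a')$ otherwise. Strategy-proofness yields (2).

**Part 3: Following the worst-off voter.** We show by induction on $t=0,\dots,k$ that some type $a$ of excess $t$ has $\max_i d_i(a)\ge t+1$. For $t=0$ this follows from (1).

Let $t<k$ and $d_v(a)\ge t+1$. Raise $a_v$ by one to get $a'$. There are three cases.

- If $\ell_v(a')>0$, then $d_v(a')\ge t+2$ by (2).
- If $\ell_v(a')=0$ and $\ell_j(a')>0$ for some $j$, then $w(a')=d_v(a')\ge t+1$ by (2). Hence $d_j(a')\ge t+2$.
- If all loads at $a'$ are zero, then $w(a')\ge t+2$ by (1).

This completes the induction. At $t=k$ some disutility is at least $k+1$, a contradiction. $\square$

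The proof only uses manipulations in which a voter withholds her approval from a single project.

**Theorem 2.** *For $b\ge b_0(n)$, the best ratio of a deterministic strategy-proof algorithm is exactly*

*(a) $n$, for unrestricted votes and either unit or arbitrary costs;*

*(b) $\min\{n,s+2\}$, for unit costs and slack $s$;*

*(c) $2$, for arbitrary costs and knapsack votes.*

*Proof.* Propositions 1–3 give the upper bounds. For the lower bounds, apply Lemma 1 and Theorem 1 with $k=n-1$, $k=\min\{n-1,s+1\}$ and $k=1$, respectively. $\square$

The same theorem shows that approval voting is simultaneously optimal for a whole family of objectives. Let $e_1=(1,0,\dots,0)$ and $\mathbf 1=(1,\dots,1)$.

**Corollary 1.** *Let $\|\cdot\|$ be a norm on $\mathbb R^n$ that is permutation-invariant and monotone on nonnegative vectors. For unit costs and $b\ge b_0(n)$, the best deterministic strategy-proof ratio for minimizing $\|(d_1(S),\dots,d_n(S))\|$ is $n\|e_1\|/\|\mathbf 1\|$, and approval voting attains it. For the $p$-norm, this ratio is $n^{1-1/p}$.*

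*Proof.* Theorem 1 with $k=n-1$ gives a profile where the algorithm has value at least $n\|e_1\|$ and the optimum is at most $\|\mathbf 1\|$.

For a nonnegative vector $y$, averaging over permutations and applying the triangle inequality give
$$\frac{\|\mathbf 1\|}{n}\sum_i y_i\le\|y\|\le\|e_1\|\sum_i y_i.$$
Since approval voting minimizes the sum of disutilities, the upper bound follows. $\square$

### 3.3 Exhaustive Algorithms and Small Budgets

The bound $b_0(n)$ obtained from Ramsey's theorem is very large. For exhaustive algorithms, a quadratic budget suffices.

**Theorem 3.** *For unit costs and $b>n(n-1)$, the best ratio of a deterministic, exhaustive, strategy-proof algorithm is exactly $n$.*

*Proof.* Approval voting gives the upper bound. Let $k=n-1$, and consider all profiles with $D_i=\{p_i\}$ for distinct $p_1,\dots,p_n$. Only $n-1$ projects are rejected, so some $p_v$ is funded in each profile. Hence there is a voter $v$ whose project is funded in at least a $1/n$ fraction of these profiles.

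Once the other objections are fixed, there are $b$ choices for $p_v$. So for some fixed objections of the others, at least $b/n>n-1$ choices of $p_v$ are funded. Let $F$ consist of $n$ such choices.

Each $p\in F$ is funded whatever $v$ reports. Otherwise a voter who objects only to $p$ could manipulate. In particular, all of $F$ is funded when $D_v=F$. This is a private profile, so $d^*=1$, while $v$ has disutility $n$. $\square$

## 4 Minimax Disutility: Randomized Algorithms

We show that randomization saves a constant factor when costs are unit, and that it never saves more than a logarithmic factor when $b\ge n$. We then turn to exhaustive algorithms with unequal costs.

### 4.1 An Improved Algorithm

Assume unit costs. Order projects by their number of objectors. Among projects with exactly one objector, break ties by the index of that objector. Break all remaining ties by the index of the project. Let $S^+$ be the first $b$ projects, and let $S^-$ be the set obtained when the order of the voters is reversed.

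The algorithm *Two-Orders* pairs the projects of $S^+\setminus S^-$ with those of $S^-\setminus S^+$. It funds $S^+\cap S^-$ and one project from each pair, chosen by independent fair coins.

**Theorem 4.** *For unit costs, Two-Orders is exhaustive and strategy-proof, and has ratio $\frac{n+1}{2}+\sqrt{\frac{n\ln n}{2}}$.*

*Proof.* Exactly $b$ projects are funded. Under any reports, the true expected disutility of voter $v$ is $\frac12\big(d_v(S^+)+d_v(S^-)\big)$. Both sets are outputs of priority algorithms, so Proposition 2 gives strategy-proofness.

Let $Z=\bigcap_iA_i$. If $|Z|\ge b$, all disutilities are zero. Otherwise put $r=b-|Z|\ge1$. Both $S^+$ and $S^-$ contain $Z$. By exchanging projects, we may assume that $S^*$ does too. Every project of $S^*\setminus Z$ has an objector, so $r\le nd^*$.

Fix $v$. Among the projects of $S^*\setminus Z$ that $v$ approves, let $\alpha$ have one objector and let $\beta$ have several. Then
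$$r\le d^*+\alpha+\beta,\qquad \alpha+2\beta\le(n-1)d^*.$$
Let $\alpha^+$ and $\alpha^-$ count those of the $\alpha$ projects whose objector precedes $v$ in the first and second voter order, respectively. Thus $\alpha^++\alpha^-=\alpha$.

In the corresponding project order, these $\alpha^\pm$ projects precede every project in $D_v$. So $S^\pm$ either avoids $D_v$ or contains all of them. In both cases $d_v(S^\pm)\le r-\alpha^\pm$. Therefore
$$\mathbb E[d_v(S)]\le r-\frac\alpha2\le d^*+\frac{\alpha+2\beta}{2}\le\frac{n+1}{2}\,d^*.$$

The deviation $Y_v=d_v(S)-\mathbb E[d_v(S)]$ is a sum of at most $r$ independent terms, each uniform on $\{-\frac12,\frac12\}$. Hence $\mathbb E[e^{\theta Y_v}]\le e^{r\theta^2/8}$ for $\theta>0$. Jensen's inequality gives $\mathbb E[\max_vY_v]\le(\ln n)/\theta+r\theta/8$. Optimizing $\theta$, and using $r\le nd^*$ and $d^*\ge1$, we get
$$\mathbb E[\max_vY_v]\le\sqrt{\frac{r\ln n}{2}}\le d^*\sqrt{\frac{n\ln n}{2}}.\qquad\square$$

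### 4.2 Lower Bounds for Unit Costs

Fix $b\ge n$ and $k=\lfloor n/2\rfloor$, and take a strategy-proof algorithm of ratio $\rho$. We apply a standard symmetrization: rename the projects uniformly at random, run the algorithm, and undo the renaming. This preserves strategy-proofness, the ratio and exhaustiveness.

On a private profile of type $a$, every project of $D_i$ is now funded with the same probability $f_i(a)$. This probability and the expected unspent budget $w(a)$ depend only on $a$. Lemma 1 gives $\rho\ge1$ and
$$w(a)+a_if_i(a)\le\rho\quad\text{for all }i,\tag{3}$$
$$w(a)+\sum_ia_if_i(a)\ge n-k+t(a).\tag{4}$$

Suppose that an admissible $a'$ differs from $a$ only in that $a'_v>a_v$. Voter $v$ can turn type $a$ into type $a'$ by also objecting to projects that everyone approves. Strategy-proofness gives
$$a_v\big(f_v(a)-f_v(a')\big)\le w(a')-w(a).\tag{5}$$

**Theorem 5.** *For unit costs and $b\ge n$, every exhaustive strategy-proof algorithm has ratio at least $(n+2)/4$.*

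*Proof.* Here $w$ is identically zero. By (4), some voter has $f_v(\mathbf 1)\ge(n-k)/n$. Raise her coordinate to $k+1$. By (5), $f_v$ does not fall. So (3) gives
$$\rho\ge\frac{(k+1)(n-k)}{n}\ge\frac{n+2}{4}.\qquad\square$$

Without exhaustiveness, $f_v$ may fall, provided that the unspent budget rises. Inequality (5) then plays the role of the payment formula of Myerson [1981], except that everyone bears the payment.

**Theorem 6.** *For unit costs and $b\ge n$, every strategy-proof algorithm has ratio at least $n/(32\log_2 n)$.*

*Proof.* Suppose that $\rho<n/(32\log_2n)$. Since $\rho\ge1$, we have $n>256$, and so $\rho<n/256$. Put $\lambda=1/(4\log_2n)$, and choose the integer $J$ with $n/8<2^J\le n/4$.

We claim that whenever $t(a)<n/8$, there is an admissible $a'$ with
$$t(a')>t(a)\qquad\text{and}\qquad w(a')-w(a)\ge\lambda\big(t(a')-t(a)\big).\tag{6}$$

The voters with $a_i\ge2$ object to at most $2t(a)$ projects in total. By (3) and (4),
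$$\sum_{i:\,a_i=1}f_i(a)\ \ge\ \frac n2-t(a)-\rho\ >\ \frac{95}{256}\,n.$$
Choose $v$ with $a_v=1$ and $f_v(a)>95/256$. For $0\le j\le J$, let $a^j$ be $a$ with coordinate $v$ replaced by $2^j$. These vectors are admissible, since their excess is below $3n/8\le k$.

Write $g_j=f_v(a^j)$ and $W_j=w(a^j)-w(a)$. By (3), $g_J\le\rho/2^J<8/256$, so $g_0-g_J>1/4$. Summing (5) and using $W_0=0$, we obtain
$$\frac14<\sum_{j=0}^{J-1}\frac{W_{j+1}-W_j}{2^j}=\sum_{j=1}^{J-1}\frac{W_j}{2^j}+\frac{2W_J}{2^J}.$$
If $W_j<\lambda2^j$ held for all $j\ge1$, the right side would be less than $\lambda(J+1)\le1/4$. Thus $W_j\ge\lambda2^j$ for some $j\ge1$, and $a'=a^j$ satisfies (6).

Start at $a=\mathbf 1$ and apply (6) until the excess is at least $n/8$. At the final type, $w\ge\lambda n/8=n/(32\log_2n)>\rho$. This contradicts (3). $\square$

### 4.3 Exhaustive Algorithms with Unequal Costs

Consensus attains ratio $n$ for arbitrary costs, but it may leave affordable projects unfunded. Every strategy-proof algorithm whose ratio depends only on $n$ must sometimes do the same.

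**Theorem 7.** *For arbitrary costs, $n\ge2$ and $b\ge4$, every exhaustive strategy-proof algorithm, deterministic or randomized, has ratio at least $b/3$. Three projects suffice.*

*Proof.* Let projects $p,q,z$ cost $b-2$, $2$ and $b-1$. The only exhaustive sets are $X=\{p,q\}$ and $Y=\{z\}$. Let voter 2 approve $\{p,z\}$, and let all other voters approve everything. Voters 1 and 2 have disutilities $(0,2)$ at $X$ and $(1,1)$ at $Y$. Let $\pi$ be the probability that $X$ is chosen.

If voter 1 reports $\{p,q\}$, strategy-proofness keeps the probability of $X$ at most $\pi$. In the resulting instance, $X$ shows that $d^*\le2$, while $Y$ gives voter 1 disutility $b$. Hence $(1-\pi)b\le2\rho$.

If instead voter 2 reports $\{z\}$, the probability of $X$ must be at least $\pi$. In that instance, $Y$ shows that $d^*\le1$, while $X$ gives voter 2 disutility $b$. Hence $\pi b\le\rho$. Adding the two inequalities gives $b\le3\rho$. $\square$

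By Proposition 3(a), this bound is tight up to a factor of three.

## 5 Summary and Future Directions

For sufficiently large budgets, deterministic strategy-proofness costs exactly a factor $n$ in the worst-off voter's disutility. Limiting votes to $b+s$ unit-cost projects reduces this factor to exactly $\min\{n,s+2\}$. Randomization saves at most a logarithmic factor, and at most a constant factor for exhaustive algorithms. With unequal costs, exhaustiveness raises the best ratio to $\Theta(b)$.

Three questions remain open. We do not know whether a randomized algorithm that leaves money unspent can attain ratio $o(n)$. For exhaustive randomized algorithms with unit costs, the leading constant is only known to lie between $1/4$ and $1/2$. Finally, it would be useful to prove Theorem 1 for budgets polynomial in $n$.

## References

- I. Caragiannis, D. Kalaitzis and E. Markakis. Approximation algorithms and mechanism design for minimax approval voting. In *AAAI*, 2010.
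- I. Caragiannis, R. LeGrand, E. Markakis and E. Pountourakis. An impossibility result for strongly group-strategyproof multi-winner approval-based voting. arXiv:2402.08746, 2024.
- G. Christodoulou, E. Koutsoupias and A. Kovács. A proof of the Nisan–Ronen conjecture. In *STOC*, 2023.
- E. Elkind, T. Y. Neoh and N. Teh. Not in my backyard! Temporal voting over public chores. arXiv:2508.08810, 2025.
- J. D. Hartline and T. Roughgarden. Optimal mechanism design and money burning. In *STOC*, 2008.
- R. Lavi and C. Swamy. Truthful mechanism design for multidimensional scheduling via cycle monotonicity. *Games and Economic Behavior*, 67, 2009.
- R. B. Myerson. Optimal auction design. *Mathematics of Operations Research*, 6, 1981.
- N. Nisan and A. Ronen. Algorithmic mechanism design. *Games and Economic Behavior*, 35, 2001.
- D. Peters. Proportionality and strategyproofness in multiwinner elections. In *AAMAS*, 2018.
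- F. P. Ramsey. On a problem of formal logic. *Proceedings of the London Mathematical Society*, 30, 1930.
- G. Sreedurga, M. R. Bhardwaj and Y. Narahari. Maxmin participatory budgeting. In *IJCAI*, 2022. arXiv:2204.13923.
- A. C. Yao. Should tables be sorted? *Journal of the ACM*, 28, 1981.
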